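# A square-root law for fusing Gaussian posteriors with linear feedback in reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian reinforcement learning; Decentralized training; Information fusion; Communication rounds; Double sampling

**Abstract.** Fused Bayesian learners combine their Gaussian posteriors through a Kullback–Leibler barycenter instead of averaging their means. We determine, up to logarithmic factors, what this gains when each learner observes only $n$ transitions and the effective horizon is $H\geqslant n$. We consider architectures that feed earlier fused means back linearly and read the policy gradient off the last fused mean. Reports may have any dimension, so they may contain the whole critic, and learners may reset their simulators and draw on-policy states. For environments of polynomial size, polynomially bounded reports, and at least a sufficiently large polynomial number of learners, constant accuracy takes $\tilde\Theta(\sqrt{H/n})$ rounds in the worst case. Averaging takes $\tilde\Theta(H/n)$ rounds. In particular, under these conditions a single barycenter has a bias that additional learners cannot remove, unless $n$ is within polylogarithmic factors of $H$. The same argument shows that the double-sampling bias of value estimation affects every polynomially bounded and conditioned convex quadratic loss on short batches.

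## 1. Introduction

Reinforcement learning (RL) is often accelerated by running many learners on separate simulators and merging their estimates [1,2]. The usual merging operation is an average. Saucan, Das, and Win [3] proposed fused Bayesian-learner architectures (FBLAs), in which each learner computes a Gaussian posterior for the policy gradient [4] and the network forms the Kullback–Leibler divergence (KLD) barycenter of these posteriors. They observed faster learning than with averaging and proved that the agents remain close to one another. Their guarantees do not compare the fused gradient with the true one, so it remains open what fusing whole posteriors can achieve that averaging cannot.

The question is sharpest when the local batches are shorter than the horizon. No learner then sees the long-term effect of an action, and the network must assemble that effect from pieces. Averaging gives a linear speedup in samples [5], but it moves information along the horizon slowly. Federated Q-learning with periodic averaging needs a number of rounds nearly linear in the horizon to obtain any speedup [6]. Likewise, first-order methods cannot accelerate value iteration on general chains [7].

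A second line of work concerns bias. The squared temporal-difference error is a biased objective in a stochastic environment, which is known as the double-sampling problem [8,9]. The noise model of Gaussian-process critics was revised to accommodate stochastic transitions [10]. Standard remedies multiply independent residuals [8,11] or solve a nonsymmetric system [12]. Neither produces a positive semidefinite matrix from every batch, as a posterior does. Determinantal weights correct the related bias of distributed matrix inversion [13,14], and the choice between shared and separate critics is examined in [15].

In this work, we study architectures that repeatedly form Gaussian barycenters and feed the fused means back linearly. An FBLA gradient evaluation with exact fusion is the one-round case. Under the assumptions of Sec. 3.3, our contributions are twofold:

- a lower bound of $\tilde\Omega(\sqrt{H/n})$ rounds for large networks with polynomially bounded reports, whatever the local learning algorithms and the dimension of the reports;
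- an architecture that attains this bound when the value function lies in a known feature span, without any reversibility assumption, whereas averaging needs $\Omega(H/n)$ rounds.

The lower bound is the main result. Round lower bounds such as those of [7,16] track information as it advances through a chain of coordinates. That method does not apply here, because inverting one fused precision matrix couples all coordinates. We instead continue the transition probabilities to complex values. Positivity of the precisions keeps the fused matrix invertible in a strip, which limits how fast the output can oscillate as the environment varies. This is a quantitative version of a familiar fact: a combination of positive definite matrices is nonsingular when its coefficients lie in an open half-plane [17].

The upper bound combines double sampling [8] with Chebyshev iteration [18]. Its key inequality is related to the on-policy contraction of [19] and the total-variance bound of [20]. Symmetric preconditioners for nonreversible chains appear in [21]. The bound for averaging uses the polynomial method [22].

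These results concern the stated class of architectures. Nonlinear decoding and the exchange of indefinite matrices lie outside it and can finish in one round, as explained in Sec. 3.3.

Sec. 2 gives background. Sec. 3 presents the architectures and guarantees, and Sec. 4 constructs the hard environments. Proofs are in the appendices.

## 2. Background

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|m\|_B^2=m^\top Bm$. The semidefinite order is $\preceq$. Logarithms are natural.

**Reinforcement learning.** Consider a Markov decision process (MDP) with discount $\gamma$, effective horizon $H=1/(1-\gamma)$, and initial distribution $f_0$. Fix a policy $\pi(u|x;\theta)$ with $\theta\in\mathbb R^d$. Let $s=\nabla_\theta\log\pi$ be its score, $P$ its state transition matrix, and $V$ its value function. The on-policy distribution $\rho=(1-\gamma)\sum_t\gamma^tf_0P^t$ satisfies $\gamma\rho P\leqslant\rho$ entrywise. The gradient of the normalized return $(1-\gamma)\mathbb E\sum_t\gamma^tr_t$ is [23]

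$$g=\mathbb E\{s(x,u)\,(r+\gamma V(x'))\},\tag{1}$$

where $x\sim\rho$, $u\sim\pi$, and $(r,x')$ are the resulting reward and next state.

**Gaussian fusion.** Given $N$ Gaussians with means $m_i$, precisions $\Lambda_i$, and weights $w_i\geqslant0$ summing to one, the KLD barycenter is the Gaussian with

$$\Lambda_{\rm F}=\sum_iw_i\Lambda_i,\qquad m_{\rm F}=\Lambda_{\rm F}^{-1}\sum_iw_i\Lambda_im_i.\tag{2}$$

This rule is also called covariance intersection [3,24]. One exact evaluation of (2) counts as one *round*. We do not count the gossip steps used to compute the sums.

## 3. The iterated fused-learner architecture

Sec. 3.1 describes one local learner. Sec. 3.2 defines the general class of architectures and the member of it that uses this learner.

### 3.1. Local learner

Suppose that $V=\phi^\top v_*$ for known features $\phi(x)\in\mathbb R^p$. The unknown is $m=(g',v)\in\mathbb R^{d+p}$, with true value $m_*=(g,v_*)$.

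Let $\ell=\lfloor n/2\rfloor\geqslant2$. The learner draws one state $x\sim\rho$ and simulates $\ell$ independent policy transitions $(r_j,x_j')$ from it. It also draws $\ell$ further states from $\rho$ and simulates one transition from each, obtaining scores, rewards, and next states $(\tilde s_j,\tilde r_j,\tilde x_j')$. Define $A_j$ and $c_j$ through the residuals

$$A_jm-c_j=\begin{bmatrix}(\phi(x)-\gamma\phi(x_j'))^\top v-r_j\\[2pt] \frac1{2\sqrt H}\big[g'-\tilde s_j(\tilde r_j+\gamma\phi(\tilde x_j')^\top v)\big]\end{bmatrix}.$$

With $\bar A=\ell^{-1}\sum_jA_j$ and a prior precision $\lambda>0$, learner $i$ computes

$$\Lambda_i=\bar A^\top\bar A+\lambda I,\qquad U_i=\frac{\sum_{j\ne k}A_j^\top A_k}{\ell(\ell-1)}+\lambda I,\qquad q_i=\frac{\sum_{j\neq k}A_j^\top c_k}{\ell(\ell-1)}.\tag{3}$$

The matrix $\Lambda_i$ is the posterior precision of a Bayesian linear regression with design $\bar A$. The pair $(U_i,q_i)$ is free of double-sampling bias and is used to correct the reported mean. The matrix $U_i$ can be indefinite.

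### 3.2. Fusion criterion and architecture

A *$T$-round Gaussian architecture* operates as follows. In round $t$, agent $i$ reports a Gaussian on $\mathbb R^D$ whose precision $\Lambda_i^{(t)}$ and mean $m_i^{(t)}$ satisfy

$$\Lambda_i^{(t)}m_i^{(t)}=a_i^{(t)}+\sum_{t'<t}F_i^{(t,t')}m_{\rm F}^{(t')}.\tag{4}$$

Here $\Lambda_i^{(t)}$, $a_i^{(t)}$, and $F_i^{(t,t')}$ are arbitrary measurable functions of that agent's data and private randomness. Different agents may use different functions.

The reports are fused by (2) with deterministic weights $w_i^{(t)}$. The output $\hat g$ consists of the first $d$ coordinates of $m_{\rm F}^{(T)}$, and $D\geqslant d$ is unrestricted. We put

$$\omega_i=\max_tw_i^{(t)},\qquad N_{\rm e}=\Big(\sum_i\omega_i^2\Big)^{-1},$$

so that $N_{\rm e}=N$ for equal weights. An *averaging architecture* is one whose precisions are deterministic.

The class contains fitted policy evaluation by ridge regression. It also contains linear temporal-difference learning with local steps, periodic averaging, and momentum.

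Algorithm 1 is another member. Given $\mu\in(0,1)$, let $\varsigma=2/(1+\mu)$ and $\varrho=(1-\mu)/(1+\mu)$. With $\mathcal C_t$ the Chebyshev polynomial of degree $t$, set $\beta_1=1$ and $\beta_t=1+\mathcal C_{t-2}(1/\varrho)/\mathcal C_t(1/\varrho)\in(1,2)$ for $t\geqslant2$.

**Algorithm 1** (executed at each agent $i$).

1. Collect data, compute (3), and set $m_{\rm F}^{(0)}=m_{\rm F}^{(-1)}=0$.
2. For $t=1,\dots,T$, report the Gaussian with precision $\Lambda_i$ and mean
$$m_i^{(t)}=\beta_t\big[m_{\rm F}^{(t-1)}+\varsigma\Lambda_i^{-1}(q_i-U_im_{\rm F}^{(t-1)})\big]+(1-\beta_t)m_{\rm F}^{(t-2)},$$
and obtain $m_{\rm F}^{(t)}$ from (2) with equal weights.
3. Return the first $d$ coordinates of $m_{\rm F}^{(T)}$.

### 3.3. Theoretical guarantees

We use the following assumptions.

A.1) The MDP is finite, rewards lie in $[0,1]$, $\|s\|\leqslant1$, and $H\geqslant5$.

A.2) The agents collect their data independently, before the first round. Each simulates at most $n$ transitions from state-action pairs that it may choose adaptively. It may also draw states from $\rho$ at no cost.

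A.3) For some $\kappa,R\geqslant1$, all reports satisfy $I\preceq\Lambda_i^{(t)}\preceq\kappa I$, $\|a_i^{(t)}\|\leqslant R$, and $\|F_i^{(t,t')}\|\leqslant R$.

A.4) There are known features with $\|\phi\|\leqslant1$ such that $V=\phi^\top v_*$ and $\|v_*\|\leqslant W$, for a known $W\geqslant H$.

Multiplying all $\Lambda$, $a$, and $F$ by one positive constant leaves the fused means unchanged, so A.3) is needed only after such a scaling. For $T=1$ it follows from the boundedness assumptions of [3, Sec. 3.3]. Assumption A.4) is used only for Algorithm 1. With $S$ states, indicator features satisfy it with $W=H\sqrt S$.

For the learner of Sec. 3.1, let $A(x)=\mathbb E\{A_1|x\}$ and

$$B=\mathbb E\{A(x)^\top A(x)\},\qquad C=\mathbb E\{(A_1-A(x))^\top(A_1-A(x))\}.$$

The matrix $C$ is the source of the double-sampling bias.

**Lemma 3.1.** *Under A.1), $C\preceq2HB$. Moreover, $\|g'\|\leqslant4H\|m\|_B$ for every $m=(g',v)$.*

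**Theorem 3.2 (upper bound).** *Assume A.1), A.2), A.4), and $n\geqslant4$. For $\epsilon\in(0,1)$, run Algorithm 1 with*

$$\lambda=\Big(\frac{\epsilon}{96HW}\Big)^2,\qquad\mu=\frac1{3+2H/\ell},\qquad T=\Big\lceil\frac{\log(3/\lambda)}{2\sqrt\mu}\Big\rceil.$$

*After scaling, its reports satisfy A.3) with $\kappa=10/\lambda$ and $R=60/\lambda$. There is an absolute constant $c_0$ such that $\mathbb E\|\hat g-g\|\leqslant\epsilon$ whenever $N\geqslant c_0\,d\,\lambda^{-2}T\log(1/\lambda)$.*

Thus $O(\sqrt{1+H/n}\,\log(HW/\epsilon))$ rounds suffice.

**Theorem 3.3 (lower bound).** *For every $H\geqslant5$ there is a one-parameter family of MDPs satisfying A.1), with $d=1$ and at most $7H^{3/2}$ states, that has the following property. Every $T$-round Gaussian architecture satisfying A.2)–A.3) obeys*

$$|\mathbb E\hat g-g|\geqslant\frac1{128}-16\,(4R)^Te^{-X/76},\qquad X=\min\Big\{\sqrt{\frac H{n\log(16\kappa)}},\ \frac{\sqrt{N_{\rm e}}}\kappa\Big\},\tag{5}$$

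*on some member of the family. Hence a bias of at most $1/256$ on the whole family requires $T\geqslant X/(532\log4R)$.*

The bound does not depend on $D$, so sharing a critic or any other auxiliary variables does not evade it. For $T=1$ and large $N_{\rm e}$, it forces

$$n=\Omega\Big(\frac H{\log(16\kappa)\log^2(4R)}\Big).$$

This applies to the exact FBLA barycenter with any kernels and priors. It is consistent with the experiments of [3], where the local batches were longer than the horizon.

**Theorem 3.4 (averaging).**

(i) *For every $H\geqslant5$ there is a family of MDPs satisfying A.1), with $d=1$ and at most $2H+1$ states, on which every averaging architecture satisfying A.2)–A.3) and $nT<\lfloor H\rfloor-1$ has worst-case bias at least $1/8$. This holds for all $N$, $D$, and $R$.*

(ii) *For $S$-state MDPs satisfying A.1), $n\geqslant2$, and $N\geqslant S$, an averaging architecture satisfying A.2)–A.3) with $\kappa=1$ and $R=3SH$ achieves*
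$$\mathbb E\|\hat g-g\|\leqslant H\gamma^{(n-1)(T-1)}+3H^2S/\sqrt N.$$

Substituting $S\leqslant7H^{3/2}$, $W=H\sqrt S$, and $\epsilon=1/256$ into these three theorems gives the following comparison.

**Corollary 3.5 (square-root law).** *Let $H$ be sufficiently large, $4\leqslant n\leqslant H$, $\kappa=R=H^6$, and $N\geqslant H^{13}$, with equal weights. Under A.1)–A.3), consider the least $T$ that guarantees $\mathbb E|\hat g-g|\leqslant1/256$ on all MDPs with $d=1$ and at most $7H^{3/2}$ states. Up to powers of $\log H$, it equals $\sqrt{H/n}$ for Gaussian architectures and $H/n$ for averaging architectures.*

The constants and the exponents 6 and 13 have not been optimized. The argument behind Theorem 3.3 also has a consequence for single-agent value estimation.

**Proposition 3.6 (convex quadratic losses).** *Let $\frac12m^\top\Lambda m-a^\top m$ be a loss on $\mathbb R^D$ computed from one batch as in A.2). Suppose that $0\preceq\Lambda\preceq\kappa I$ and $\|a\|\leqslant R$ with $\kappa,R\geqslant1$, and that $\mathbb E\Lambda\succeq I$ throughout the family of Theorem 3.3. Let $x_0$ be the state specified in Sec. 4.1. On some member of the family, the first coordinate of the minimizer of the expected loss differs from $(1-\gamma)V(x_0)$ by at least*

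$$\frac1{64}-11R\exp\Big(-\frac1{64}\sqrt{\frac H{n\log(16\kappa)}}\Big).$$

Positivity is essential in these lower bounds. A network that sums the indefinite pairs $(U_i,q_i)$ obtains the limit of Algorithm 1 in one round, with messages of the same size. Sharing the nonsymmetric statistics of [12] has a similar effect. Algorithm 1 therefore shows that the lower bound is attained, and is not claimed to improve on those exchanges.

## 4. Hard environments

Throughout this section, $L=\lfloor H\rfloor-1$. Then $L\geqslant\max\{4,H/2\}$ and $\gamma^{L+1}\geqslant(1-1/H)^H\geqslant1/4$.

### 4.1. A walk with unknown drift

Let $k=\lceil2\pi\sqrt L\rceil$ and $\alpha=2\pi/k$, so that $0.92\leqslant\alpha\sqrt L\leqslant1$. The states are an initial state and the pairs $(l,x)\in\{0,\dots,L\}\times\mathbb Z_k$. There are at most $7H^{3/2}$ of them. The only unknown is a drift $b\in[-\frac12,\frac12]$.

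- In the initial state, action $u\in\mathbb Z_k$ leads to $(0,u)$. The policy is $\pi(u;\theta)\propto\exp(\theta\cos\alpha u)$, evaluated at $\theta=0$. All other states have one action.
- From $(l,x)$ with $l<L$, the next state is $(l+1,x\pm1)$ with probability $(1\pm b)/2$.
- The states $(L,x)$ are absorbing and pay $(1+\cos\alpha x)/2$ per step. All other rewards are zero.

The distribution $\rho$ is uniform within each layer and does not depend on $b$. Define

$$h(z)=(\cos\alpha+\mathrm iz\sin\alpha)^L.$$

Then $h(b)$ is the characteristic function of the total displacement at frequency $\alpha$. The score of action $u$ is $\cos\alpha u$. Averaging over $u$ gives the gradient, and starting at $x_0=(0,0)$ gives the value:

$$g_b=\tfrac14\gamma^{L+1}\operatorname{Re}h(b),\qquad(1-\gamma)V_b(x_0)=\tfrac12\gamma^L\big(1+\operatorname{Re}h(b)\big).\tag{6}$$

Let $\sigma_j\in\{-1,1\}$ be the step observed in an agent's $j$-th transition. Put $\sigma_j=0$ if that transition is deterministic or unused. For a bounded function $Z$ of the agent's data and private randomness, and for complex $z$, define

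$$\mathbb E_zZ=\mathbb E_0\Big\{Z\prod_{j=1}^n(1+z\sigma_j)\Big\},\tag{7}$$

where the right side is an expectation under zero drift. This is a polynomial in $z$ that equals the ordinary expectation at $z=b$. In particular, $\mathbb E_z1=1$. Put

$$\delta=(32\,n\log16\kappa)^{-1/2},\qquad K=\delta\sqrt L,\qquad\Omega=\{b+\mathrm iy:\ |b|\leqslant\tfrac12,\ 0\leqslant y\leqslant\delta\}.$$

Note that $n\delta^2\leqslant1/88$ and $K/8\geqslant\frac1{64}\sqrt{H/(n\log16\kappa)}$.

The first lemma shows that precisions remain invertible on $\Omega$.

**Lemma 4.1.** *Let $z=b+\mathrm iy\in\Omega$. Then $\|\mathbb E_zZ\|\leqslant1.03\sup\|Z\|$. If $0\preceq\Lambda\preceq\kappa I$ and $\mathbb E_b\Lambda\succeq I$, then $\operatorname{Re}\mathbb E_z\Lambda\succeq0.6\,I$.*

The second shows that bounded analytic functions on $\Omega$ are nearly orthogonal to $h$. Let $\nu$ be the probability measure on $[-\frac12,\frac12]$ with density proportional to $e^{-Kb^2}$.

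**Lemma 4.2.** *If $f$ is analytic on a neighborhood of $\Omega$, then*
$$\Big|\int fh\,\mathrm d\nu\Big|\leqslant4e^{-K/8}\max_\Omega|f|.$$
*Moreover, $|h|\leqslant1$ on $\Omega$ and $\int(\operatorname{Re}h)^2\,\mathrm d\nu\geqslant\frac18-2e^{-K/8}$.*

### 4.2. A chain with unknown signs

For Theorem 3.4 (i), replace $\mathbb Z_k$ by $\{-1,1\}$, and use $\pi(u;\theta)\propto e^{\theta u}$ at $\theta=0$. State $(l-1,x)$ moves deterministically to $(l,b_lx)$, where $b_1,\dots,b_L$ are unknown signs. The absorbing states pay $(1+x)/2$ per step. Again $\rho$ does not depend on the unknowns, and

$$g=\tfrac12\gamma^{L+1}\,b_1b_2\cdots b_L.\tag{8}$$

## 5. Conclusion

In large networks with polynomially bounded reports and linear feedback, fusing Gaussian posteriors reduces the worst-case number of rounds for gradient evaluation from $H/n$ to $\sqrt{H/n}$, up to logarithmic factors. No local learner improves on this rate. The attaining architecture departs from FBLA in two ways: it shares critic coordinates, and it fuses repeatedly. A single barycenter needs local batches nearly as long as the horizon.

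The lower bound is uninformative when $N_{\rm e}$ is of order $\kappa^2$ or smaller. It also does not cover precisions or data collection that adapt to earlier rounds.

## Appendix A. Proof of Lemma 3.1

Fix $m=(g',v)$ and put $\psi=\phi^\top v$. Let $\|\cdot\|_\rho$ be the $L^2(\rho)$ norm, and set

$$a=\|\psi\|_\rho,\qquad c=\|\gamma P\psi\|_\rho,\qquad e=\|\psi-\gamma P\psi\|_\rho.$$

For a transition as in (1),

$$\|m\|_B^2=e^2+\frac{\|g'-\gamma\mathbb E\{s\psi(x')\}\|^2}{4H},\qquad\|m\|_C^2\leqslant\gamma^2\mathbb E\psi(x')^2-c^2+\frac{\gamma^2\mathbb E\psi(x')^2}{4H}.$$

Since $\gamma\rho P\leqslant\rho$, we have $c^2\leqslant\gamma^2\mathbb E\psi(x')^2\leqslant\gamma a^2$. Together with $a\leqslant c+e$, this gives $a\leqslant e/(1-\sqrt\gamma)\leqslant2He$. Maximizing over $c$ gives

$$\gamma a^2-c^2\leqslant\gamma(c+e)^2-c^2\leqslant\frac\gamma{1-\gamma}e^2\leqslant He^2.$$

Hence $\|m\|_C^2\leqslant He^2+a^2/(4H)\leqslant2H\|m\|_B^2$. Finally, $\|g'\|\leqslant2\sqrt H\|m\|_B+a\leqslant4H\|m\|_B$. ∎

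## Appendix B. Proof of Theorem 3.2

*Bounded reports.* We have $\|A_j\|\leqslant3$ and $\|c_j\|\leqslant2$. Therefore $\lambda I\preceq\Lambda_i\preceq10I$, $\|U_i\|\leqslant10$, and $\|q_i\|\leqslant6$. The reports satisfy

$$\Lambda_im_i^{(t)}=\beta_t\varsigma q_i+\beta_t(\Lambda_i-\varsigma U_i)m_{\rm F}^{(t-1)}+(1-\beta_t)\Lambda_im_{\rm F}^{(t-2)}.$$

Division by $\lambda$ gives A.3) with the stated constants. By induction, $\|m_{\rm F}^{(t)}\|\leqslant(2R)^t$ always holds.

*Concentration.* Given $x$, the pairs $(A_j,c_j)$ are independent and identically distributed. The Bellman equation and (1) give $\mathbb E\{c_j|x\}=A(x)m_*$. Thus

$$\mathbb E\Lambda_i=B+C/\ell+\lambda I,\qquad\mathbb EU_i=B+\lambda I,\qquad\mathbb Eq_i=Bm_*.$$

Let $\Lambda_{\rm F},U_{\rm F},q_{\rm F}$ be the network averages, and let $\mathcal G$ be the event that each is within $\lambda/2$ of its expectation. Since $A_j$ has $d+1$ rows, every centered summand has Frobenius norm at most $18\sqrt{d+1}$.

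An average of $N$ independent centered Hilbert-space vectors of norm at most $M$ exceeds $t$ in norm with probability at most $2e^{-Nt^2/(2M^2)}$ [25, Thm. 3.5]. Consequently,

$$\mathbb P(\mathcal G^{\rm c})\leqslant6\exp\Big(-\frac{N\lambda^2}{2592(d+1)}\Big).$$

The error never exceeds $(2R)^T+H$. For large enough $c_0$, the event $\mathcal G^{\rm c}$ therefore contributes at most $\epsilon/2$ to its expectation. We now work on $\mathcal G$.

*Convergence.* For every batch,

$$\Lambda_i-U_i=\frac1{\ell(\ell-1)}\sum_j(A_j-\bar A)^\top(A_j-\bar A)\succeq0.$$

We also have $U_{\rm F}\succeq B+\frac\lambda2I$. By Lemma 3.1, $\Lambda_{\rm F}\preceq(1+2H/\ell)B+\frac{3\lambda}2I$. It follows that $\mu\Lambda_{\rm F}\preceq U_{\rm F}\preceq\Lambda_{\rm F}$.

Hence $G=I-\varsigma\Lambda_{\rm F}^{-1}U_{\rm F}$ is self-adjoint for the $U_{\rm F}$ inner product, with spectrum in $[-\varrho,\varrho]$. Let $\hat m=U_{\rm F}^{-1}q_{\rm F}$ and $e_t=m_{\rm F}^{(t)}-\hat m$. Fusion gives

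$$e_t=\beta_tGe_{t-1}+(1-\beta_t)e_{t-2}.$$

By the Chebyshev recurrence, $e_t=\mathcal C_t(G/\varrho)e_0/\mathcal C_t(1/\varrho)$. Now

$$\mathcal C_T(1/\varrho)\geqslant\frac12\Big(\frac{1+\sqrt\mu}{1-\sqrt\mu}\Big)^T\geqslant\frac12e^{2T\sqrt\mu}\geqslant\frac3{2\lambda},$$

and $\|e_0\|_{U_{\rm F}}\leqslant6/\sqrt{\lambda/2}\leqslant9/\sqrt\lambda$. Thus $\|e_T\|_{U_{\rm F}}\leqslant6\sqrt\lambda$.

*Accuracy.* We have $\|m_*\|\leqslant2W$ and

$$q_{\rm F}-U_{\rm F}m_*=(q_{\rm F}-\mathbb Eq_{\rm F})-(U_{\rm F}-\mathbb EU_{\rm F})m_*-\lambda m_*.$$

This vector has norm at most $4\lambda W$, so $\|\hat m-m_*\|_{U_{\rm F}}\leqslant6W\sqrt\lambda$. Since $B\preceq U_{\rm F}$, Lemma 3.1 gives $\|\hat g-g\|\leqslant48HW\sqrt\lambda=\epsilon/2$. ∎

## Appendix C. Proofs of Lemmas 4.1 and 4.2

*Lemma 4.1.* Put $\xi_j=\sigma_j/(1+b\sigma_j)$. By (7),

$$\mathbb E_zZ=\mathbb E_b\{Z\,\Xi\},\qquad\Xi=\prod_j(1+\mathrm iy\xi_j).$$

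Since $|\xi_j|\leqslant2$, we have $1\leqslant|\Xi|\leqslant e^{2n\delta^2}\leqslant1.03$. This proves the first claim.

Under drift $b$, the $\xi_j$ are martingale differences, even when the states are chosen adaptively. Let $\mathcal B$ be the event $\delta|\sum_j\xi_j|\geqslant\frac12$. Azuma's inequality gives

$$\mathbb P_b(\mathcal B)\leqslant2e^{-1/(32n\delta^2)}=\frac1{8\kappa}.$$

The argument of $\Xi$ is $\sum_j\arctan(y\xi_j)$, which differs from $y\sum_j\xi_j$ by at most $8n\delta^3/3<0.01$. Outside $\mathcal B$, we therefore have $\operatorname{Re}\Xi\geqslant\cos(0.51)>0.87$. Because $\Lambda\succeq0$,

$$\operatorname{Re}\mathbb E_z\Lambda\succeq0.87\,\mathbb E_b\Lambda-(0.87+1.03)\,\kappa\,\mathbb P_b(\mathcal B)\,I\succeq0.6\,I.\qquad∎$$

*Lemma 4.2.* On $\Omega$ we have $b^2+y^2\leqslant1$, and so

$$|\cos\alpha+\mathrm iz\sin\alpha|^2=(\cos\alpha-y\sin\alpha)^2+b^2\sin^2\alpha\leqslant1-y\sin2\alpha.$$

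Since $2\alpha\leqslant1$ and $\alpha\sqrt L\geqslant0.92$, we have $L\sin2\alpha\geqslant\sqrt L$. Hence $|h(z)|\leqslant e^{-y\sqrt L/2}\leqslant1$.

By Cauchy's theorem, the integral of $f(z)h(z)e^{-Kz^2}$ over $[-\frac12,\frac12]$ equals its integral along the path $y=\delta(1-2|b|)$. This path has length at most 2, and on it

$$|h(z)e^{-Kz^2}|\leqslant\exp\big(-K[\,b^2-|b|+\tfrac12-y^2\,]\big)\leqslant e^{-K/5}.$$

The last step uses $b^2-|b|+\frac12\geqslant\frac14$ and $y^2\leqslant1/88$. The normalizing constant of $\nu$ is at least $\frac12e^{-K/16}$, which proves the first claim.

On the real interval, $|h|^2\geqslant\cos^{2L}\alpha\geqslant(1-1/L)^L\geqslant\frac14$. The last claim follows from $(\operatorname{Re}h)^2=\frac12(|h|^2+\operatorname{Re}h^2)$ and the first claim with $f=h$. ∎

## Appendix D. Proofs of Theorem 3.3 and Proposition 3.6

We use the family of Sec. 4.1. Let $J=\lfloor\sqrt{N_{\rm e}}/(52\kappa)\rfloor$. If $J=0$, the right side of (5) is negative, so assume $J\geqslant1$.

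*Step 1: all rounds form one linear system.* Stack the vectors $Y_t=(4R)^{-t}m_{\rm F}^{(t)}$ into $Y$. By (2) and (4),

$$\sum_iw_i^{(t)}\Big[\Lambda_i^{(t)}Y_t-\sum_{t'<t}(4R)^{t'-t}F_i^{(t,t')}Y_{t'}\Big]=(4R)^{-t}\sum_iw_i^{(t)}a_i^{(t)}.$$

Write this as $MY=a$, where $M=\sum_iM_i$ and $a=\sum_ia_i$ collect the contributions of the agents. Then $\hat g=(4R)^Te^\top Y$ for a coordinate vector $e$.

Summing over block subdiagonals shows that the off-diagonal part of $M$ has norm at most $\sum_{j\geqslant1}R(4R)^{-j}\leqslant\frac13$. The diagonal blocks are at least $I$, so $\|M^{-1}\|\leqslant\frac32$. Similarly, $\|M_i\|\leqslant\frac43\kappa\omega_i$ and $\|a_i\|\leqslant\omega_i/3$.

*Step 2: the expected system is invertible on $\Omega$.* For $z\in\Omega$, put

$$\bar M=\sum_i\mathbb E_zM_i,\qquad\bar a=\sum_i\mathbb E_za_i.$$

By Lemma 4.1, the Hermitian part of $\bar M$ is at least $(0.6-1.03/3)I\succeq\frac14I$, and $\|\bar a\|\leqslant1.03/3$. Hence $\|\bar M^{-1}\|\leqslant4$, and $\bar Y=\bar M^{-1}\bar a$ has norm at most $1.4$.

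*Step 3: the fluctuations of a finite network.* Define

$$\Delta_i=M_i-\mathbb E_zM_i,\qquad\zeta_i=a_i-\mathbb E_za_i-\Delta_i\bar Y.$$

Both have zero $\mathbb E_z$-mean, and

$$\|\Delta_i\|\leqslant3\kappa\omega_i,\qquad\|\Delta_i\bar M^{-1}\|\leqslant12\kappa\omega_i,\qquad\|\zeta_i\|\leqslant5\kappa\omega_i.$$

Let $\Delta=\sum_i\Delta_i$ and $Z_j=(-\Delta\bar M^{-1})^{j-1}\sum_i\zeta_i$. We have $Y=\bar Y+M^{-1}Z_1$. Repeated use of $M^{-1}=\bar M^{-1}-M^{-1}\Delta\bar M^{-1}$ gives the exact identity

$$Y=\bar Y+\bar M^{-1}\sum_{j=1}^{J-1}Z_j+M^{-1}Z_J.\tag{D.1}$$

Extend $\mathbb E_z$ to the network by taking the product of the agents' complex measures. Expand $Z_j$ as a sum over $j$-tuples of agents. A tuple in which some agent appears exactly once has zero mean.

For any other tuple, the absent agents integrate to one, and each present agent has a measure of total variation at most $1.03$. The mean of that term therefore has norm at most $(13\kappa)^j\prod_l\omega_{i_l}$.

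Group the remaining tuples by their pattern of equal indices. There are at most $j^j$ patterns, and a block of size $r\geqslant2$ contributes at most $\sum_i\omega_i^r\leqslant N_{\rm e}^{-r/2}$. Thus

$$\|\mathbb E_zZ_j\|\leqslant\big(13\kappa j/\sqrt{N_{\rm e}}\big)^j\leqslant4^{-j},\qquad j\leqslant J.$$

For real $z=b$, the same count applies to the $2J$ factors of $Z_J^\top Z_J$. It gives

$$\mathbb E_b\|Z_J\|^2\leqslant\big(26\kappa J/\sqrt{N_{\rm e}}\big)^{2J}\leqslant4^{-J}.$$

Neither bound involves $D$. Now define

$$f(z)=e^\top\Big(\bar Y+\bar M^{-1}\sum_{j=1}^{J-1}\mathbb E_zZ_j\Big).$$

This is a rational function whose only possible poles are zeros of $\det\bar M$. It is therefore analytic near $\Omega$. It is real on the real interval, and $|f|\leqslant1.4+\frac43\leqslant3$ on $\Omega$. By (D.1),

$$\big|\mathbb E_b\hat g-(4R)^Tf(b)\big|\leqslant\tfrac32(4R)^T2^{-J}.\tag{D.2}$$

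*Step 4: comparison with the true gradient.* Lemma 4.2 and (D.2) give

$$\Big|\int\mathbb E_b\hat g\,\operatorname{Re}h\,\mathrm d\nu\Big|\leqslant(4R)^T\big(12e^{-K/8}+\tfrac32\,2^{-J}\big).$$

On the other hand, (6) and Lemma 4.2 give

$$\int g_b\operatorname{Re}h\,\mathrm d\nu\geqslant\frac1{128}-\frac18e^{-K/8}.$$

Since $|h|\leqslant1$, the difference of these two integrals is at most $\max_b|\mathbb E_b\hat g-g_b|$. The inequalities $e^{-K/8}\leqslant e^{-X/76}$ and $2^{-J}\leqslant2e^{-X/76}$ now yield (5).

If the bias is at most $1/256$ throughout the family, then

$$X/76\leqslant T\log4R+\log4096\leqslant7T\log4R.\qquad∎$$

*Proposition 3.6.* The first coordinate of the minimizer is $f(b)$, where $f(z)=e_1^\top(\mathbb E_z\Lambda)^{-1}\mathbb E_za$. By Lemma 4.1, $f$ is analytic near $\Omega$ and bounded by $2R$ on it. Hence $|\int f\operatorname{Re}h\,\mathrm d\nu|\leqslant8Re^{-K/8}$.

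By (6) and Lemma 4.2, applied also to the constant function,

$$\int(1-\gamma)V_b(x_0)\operatorname{Re}h\,\mathrm d\nu\geqslant\frac18\Big(\frac18-2e^{-K/8}\Big)-2e^{-K/8}.$$

Subtracting shows that the maximal error is at least $\frac1{64}-11Re^{-K/8}$, which implies the claim. ∎

## Appendix E. Proof of Theorem 3.4

*Claim (i).* Use the family of Sec. 4.2, and condition on all private randomness and all draws from $\rho$. Each agent is then a decision tree of depth at most $n$ in the signs $b_l$. The entries of $a_i^{(t)}$ and $F_i^{(t,t')}$ are therefore polynomials of degree at most $n$ in these signs.

The precisions are deterministic, so by induction $m_{\rm F}^{(t)}$ has degree at most $nt$. If $nT<L$, the output is orthogonal to $b_1\cdots b_L$ under uniform signs. By (8), the average of $(g-\mathbb E\hat g)\,b_1\cdots b_L$ equals $\gamma^{L+1}/2\geqslant1/8$.

*Claim (ii).* Assign each agent $i$ to a state $x_i$, with $N_x\geqslant N/(2S)$ agents at every state $x$. The agent simulates $n-1$ policy steps from $x_i$, obtaining a discounted reward sum $G_i$ and a final state $x_i'$. Its last transition $(\tilde s_i,\tilde r_i,\tilde x_i')$ starts from $\rho$.

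Let $v\in\mathbb R^S$ be the critic part of the previous fused mean, initially zero. The agent reports precision $I$ and mean

$$\Big(\tilde s_i\big[\tilde r_i+\gamma v(\tilde x_i')\big],\quad v+\frac N{N_{x_i}}\big[G_i+\gamma^{n-1}v(x_i')-v(x_i)\big]e_{x_i}\Big).$$

This satisfies A.3) with $R=3SH$. With equal weights, fusion applies an empirical Bellman operator $\hat{\mathcal T}$ to $v$. This operator is a $\gamma^{n-1}$-contraction in the maximum norm, so

$$\|v^{(t)}-V\|_\infty\leqslant H\gamma^{(n-1)t}+H\|\hat{\mathcal T}V-V\|_\infty.$$

Coordinate $x$ of $\hat{\mathcal T}V-V$ is centered with variance at most $H^2/N_x$. Hence $\mathbb E\|\hat{\mathcal T}V-V\|_\infty\leqslant HS\sqrt{2/N}$. Finally, (1) gives

$$\mathbb E\|\hat g-g\|\leqslant H/\sqrt N+\mathbb E\|v^{(T-1)}-V\|_\infty,$$

which proves the claim. ∎
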